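# A CONVERSE TO THE LOCAL CONVERGENCE THEOREM FOR NEWTON'S METHOD: EQUATIONS, MONOTONE POLYHEDRAL INCLUSIONS AND MINIMIZATION OVER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract** Quadratic convergence of Newton's method is usually derived from Lipschitzian stability of the solution. We prove converse statements. Suppose that, for one value of the parameter, every starting point near a solution has a Newton step that multiplies the distance to that solution by at most a fixed $q<1/2$. Then the solution is Lipschitz stable in three cases: isolated solutions of smooth equations, isolated solutions of monotone inclusions with polyhedral set-valued part, and locally solvable inclusions whose set-valued part has convex graph. At a local minimizer of a possibly nonconvex function over a polyhedron, the same contraction for the SQP step nearest to the current point is equivalent to the second-order sufficient condition. This extends to nonlinear programs that are convex or have independent active gradients. The constant $1/2$ is sharp, and no nondegeneracy of higher derivatives is assumed. We also classify the isolated roots of square holomorphic systems near which the Newton step is bounded.

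**Keywords:** Newton's method, SQP, rate of convergence, stability, variational inequalities, singular solutions.

## 1. INTRODUCTION

This paper asks what the speed of Newton's method reveals about the problem being solved. The problem is the inclusion

$$v\in f(x)+F(x), \tag{1}$$

in which $f:\mathbf R^n\to\mathbf R^m$ is of class $C^2$, the set-valued map $F$ has closed graph, and $v$ is a parameter. We write $\mathbf S(v)$ for its solution set and fix a pair $(v^*,x^*)$ with $x^*\in\mathbf S(v^*)$. Our running example is

$$\min_x\,[g(x)-\langle v,x\rangle]\quad\text{subject to } x\in C, \tag{2}$$

with $g$ of class $C^3$ and $C$ a convex polyhedron. Its stationary points solve (1) with $f=\nabla g$ and $F=N_C$, the normal cone map.

A *Newton step* from $x$ is a point $z$ such that

$$v\in f(x)+\nabla f(x)(z-x)+F(z). \tag{3}$$

For (2) this is a step of sequential quadratic programming (SQP). Let $\mathbf P(v,x)$ be the set of these steps, let $\mathbf L(v)=\mathbf P(v,x^*)$, and let $\mathbf N(x,v)$ be the set of Newton sequences issuing from $x$, with the supremum norm.

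The local theory provides, for every $x$ near $x^*$, a step $z\in\mathbf P(v^*,x)$ with

$$\|z-x^*\|\le c\|x-x^*\|^2. \tag{4}$$

Josephy [13] obtained this from strong regularity. Bonnans [3] obtained it from upper-Lipschitz continuity of $\mathbf S$ and solvability of the subproblems. For later work see [4, 12, 17]. Dontchev [6] treated three Lipschitz-type properties of $\mathbf S$ together and showed that they pass to $\mathbf N$. He also gave converse statements, developed further in [1, 8]. These converses assume stability of $\mathbf N$ with respect to $v$. They leave open whether stability is needed for (4), which concerns the single value $v^*$.

For a first-order method, the step length is bounded by a multiple of the residual, so linear convergence readily gives an error bound; see [14]. Near a singular solution, a Newton step obeys no such bound. The classical results on singular solutions exhibit linear convergence, typically with ratio $1/2$, when some higher derivative is nondegenerate [5, 11, 18]. Otherwise the iteration can behave very differently [9, 23]. Example 7.5 below is a singular root to which Newton's method converges R-superlinearly from almost every starting point.

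We show that converses hold for the worst case of a single step, which is the quantity controlled by (4). Fix a closed convex set $D\supset\operatorname{dom}F$ of admissible starting points, for instance $D=\mathbf R^n$. Let $\hat{\mathbf P}(x)$ consist of the points of $\mathbf P(v^*,x)$ nearest to $x$. Choosing such a *nearest step* is the customary way to make the method definite. Put

$$\kappa=\limsup_{x\to x^*}\frac{\operatorname{dist}(x^*,\mathbf P(v^*,x))}{\|x-x^*\|},\qquad 
\hat\kappa=\limsup_{x\to x^*}\frac{\operatorname{dist}(x^*,\hat{\mathbf P}(x))}{\|x-x^*\|},$$

where $x\in D\setminus\{x^*\}$ and the distance to the empty set is $+\infty$. Clearly $\kappa\le\hat\kappa$. We say that *the nearest steps are quadratic* if there is $c$ such that, for all $x\in D$ near $x^*$, the set $\hat{\mathbf P}(x)$ is nonempty and its elements satisfy (4). A solution is its own nearest step, so $\hat\kappa<1$ implies that $x^*$ is isolated in $\mathbf S(v^*)$.

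Section 2 proves a maximum principle that holds for arbitrary $F$. In Section 3 we apply it to monotone inclusions with polyhedral $F$. At an isolated solution of such an inclusion, $\kappa<1/2$ is equivalent to local upper-Lipschitz continuity of $\mathbf S$.

Section 4 treats nonconvex minimization by a different argument, which produces exact SQP steps that move only part of the way along the segment to $x^*$. At a local solution of (2), $\hat\kappa<1/2$ turns out to be equivalent to the second-order sufficient condition. For several classes of nonlinear programs, the hypotheses of Bonnans' convergence theorem are likewise necessary.

Section 5 characterizes Aubin continuity when $F$ has convex graph. Section 6 deals with isolated roots of equations, where contraction by any factor $q<1$ implies Hölder stability with exponent $1-q$. For square holomorphic systems we obtain a complete classification and the exact asymptotic rate.

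The examples in Section 7 show that $1/2$ is sharp and that the converse fails for general complementarity problems. Nonconvex programs with nonlinear constraints, dependent active gradients and several weakly active constraints are not settled here.

In what follows $\|\cdot\|$ is an arbitrary norm, $B_r$ is its closed ball of radius $r$ about the origin, and $|\cdot|$ is the Euclidean norm. In the proofs we take $x^*=0$ and $v^*=0$. Outside Section 4 we also move the constant $f(0)$ into $F$, so that $f(0)=0$ and $0\in F(0)$, and we write $A=\nabla f(0)$.

## 2. A MAXIMUM PRINCIPLE FOR NEWTON STEPS

Along the continuous Newton flow of an equation, the residual decays exactly like $e^{-t}$; see, e.g., [22]. If the distance to the solution decays faster than $e^{-t/2}$, terms of second order cannot account for any part of that residual. The next lemma is a one-sided form of this observation. It needs neither a flow nor a continuous choice of steps.

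**Lemma 2.1** *Let $\ell$ be a real $C^1$ function with $\ell(x)=O(\|x\|^2)$, and let $r>0$ and $0\le q<1/2$. Suppose that for every nonzero $x\in D\cap B_r$ there is $z\in D$ with*

$$\|z\|\le q\|x\|,\qquad \ell(x)+\nabla\ell(x)(z-x)\ge0.$$

*Then $\ell\le0$ on $D\cap B_r$.*

**Proof.** Choose $p$ with $1/(1-q)<p<2$. The function $\rho(x)=\ell(x)/\|x\|^p$, with $\rho(0)=0$, is continuous. Suppose that its maximum over $D\cap B_r$ is positive and is attained at $x$.

Take the corresponding $z$ and put $x_t=x+t(z-x)$. For small $t>0$ we have $x_t\in D\cap B_r$ and

$$0<\|x_t\|\le(1-(1-q)t)\|x\|,\qquad \ell(x_t)\ge(1-t)\ell(x)+o(t).$$

Hence

$$\rho(x_t)\ge\rho(x)\big[1+(p(1-q)-1)t+o(t)\big]>\rho(x),$$

a contradiction. □

It follows that, when Newton's method is fast, any half-space that locally contains the range of the linearization also locally contains the range of $f+F$.

**Theorem 2.1** *Let $\kappa<1/2$ and $u\in\mathbf R^m$. If $\langle u,v-v^*\rangle\le0$ for all $(v,z)\in\operatorname{graph}\mathbf L$ near $(v^*,x^*)$, then $\langle u,v-v^*\rangle\le0$ for all $(v,x)\in\operatorname{graph}\mathbf S$ near $(v^*,x^*)$.*

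**Proof.** The assumption on $u$ reads

$$\langle u,Az+y\rangle\le0\quad\text{for all }(z,y)\in\operatorname{graph}F\text{ near }(0,0). \tag{5}$$

Put $\ell(x)=\langle u,f(x)-Ax\rangle$ and fix $q\in(\kappa,1/2)$. Every small nonzero $x\in D$ has a Newton step $z$ with $\|z\|\le q\|x\|$. Then $z\in D$, and $y=-f(x)-\nabla f(x)(z-x)$ is a small element of $F(z)$. By (5),

$$\ell(x)+\nabla\ell(x)(z-x)=-\langle u,Az+y\rangle\ge0.$$

Lemma 2.1 gives $\ell\le0$ on $D$ near the origin.

Now let $x\in\mathbf S(v)$ with $v$ and $x$ small. Then $x\in D$ and $y=v-f(x)\in F(x)$. Using (5) again,

$$\langle u,v\rangle=\ell(x)+\langle u,Ax+y\rangle\le0. \qquad\square$$

**Remark 2.1** *Since $F$ has closed graph, $x\mapsto\operatorname{dist}(x^*,\mathbf P(v^*,x))$ is lower semicontinuous. Therefore $\kappa$ is unchanged if the starting points are restricted to a dense subset of $D$.*

## 3. LOCAL UPPER-LIPSCHITZ CONTINUITY

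The first property below is also known as isolated calmness, or semistability.

**Definition 3.1** *Let $x^*\in\Gamma(w^*)$. The map $\Gamma$ is locally upper-Lipschitz at $(w^*,x^*)$ if there is $c$ such that $\|x-x^*\|\le c\|w-w^*\|$ for all $(w,x)\in\operatorname{graph}\Gamma$ near $(w^*,x^*)$. It is locally nonempty-valued there if every neighborhood of $x^*$ meets $\Gamma(w)$ for all $w$ sufficiently close to $w^*$.*

We use two known facts. First, $\mathbf S$ is locally upper-Lipschitz if and only if $\mathbf L$ is [6, Corollary 2.1]. Second, suppose that $F$ is *polyhedral*, meaning that its graph is a finite union of convex polyhedra. Then $\mathbf L$ is locally upper-Lipschitz if and only if $x^*$ is isolated in $\mathbf L(v^*)$ [19].

The passage from stability to speed is standard [3, 6]. We record the form that we need.

**Lemma 3.1** *Let $\mathbf S$ be locally upper-Lipschitz at $(v^*,x^*)$, and let $\mathbf P(v^*,\cdot)$ be locally nonempty-valued at $(x^*,x^*)$. Then the nearest steps are quadratic.*

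**Proof.** Put $e(x,z)=f(z)-f(x)-\nabla f(x)(z-x)$. Then

$$z\in\mathbf P(v,x)\iff z\in\mathbf S(v+e(x,z)),\qquad e(x,z)=O(\|x\|^2+\|z\|^2). \tag{6}$$

Hence there is $a>0$ such that (4) holds whenever $z\in\mathbf P(0,x)$ and $x,z\in B_a$. For small $x$ such a $z$ exists. Since $\mathbf P(0,x)$ is closed, nearest steps exist too. Their norms are at most $\|x\|+\|z-x\|\le3\|x\|\le a$, so they satisfy (4). □

**Theorem 3.1** *Let $m=n$, let $F$ be maximal monotone and polyhedral, and let $f$ be monotone on $\operatorname{dom}F$ near $x^*$. The following are equivalent:*

*(i) $x^*$ is isolated in $\mathbf S(v^*)$ and $\kappa<1/2$.*

*(ii) $\hat\kappa<1/2$.*

*(iii) The nearest steps are quadratic.*

*(iv) $\mathbf S$ is locally upper-Lipschitz at $(v^*,x^*)$.*

*Under these conditions $\mathbf S$, $\mathbf P$ and $\mathbf N$ are locally upper-Lipschitz and nonempty-valued at the reference data.*

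**Proof.** The implications (iii) ⇒ (ii) ⇒ (i) are immediate. Both (i) and (iv) make the solution isolated, and we first draw a consequence of that. The facts on monotone maps used here are in [20, Chapter 12].

The set $\operatorname{dom}F$ is closed by polyhedrality, and hence convex by maximality. Let $E$ be a small closed Euclidean ball about $0$ and put $T=f+F+N_E$. The map $F+N_E$ is maximal monotone, so its resolvent $J$ is a continuous function with values in the compact convex set $E\cap\operatorname{dom}F$. For every $w$, Brouwer's theorem gives $x=J(w-f(x))$, that is, $w\in x+T(x)$. By Minty's theorem, $T$ is maximal monotone. Its domain is bounded, so it is onto.

Thus $T^{-1}$ has closed graph and nonempty convex values in $E$. The convex set $T^{-1}(0)$ has $0$ as an isolated point and therefore equals $\{0\}$. Consequently

$$T^{-1}(v)=\mathbf S(v)\cap E\ne\emptyset\ \text{ for small }v,\qquad T^{-1}(v)\to\{0\}\ \text{ as }v\to0. \tag{7}$$

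(i) ⇒ (iv). Near the origin, $\operatorname{graph}F$ coincides with a cone $G$, which is a monotone set. Differentiating the monotonicity inequality for $f$ at the origin shows that $A$ is monotone on the cone generated by $\operatorname{dom}F$.

If (iv) fails, then $0$ is not isolated in $\mathbf L(0)$, so there is $u\ne0$ with $(u,-Au)\in G$. Comparing any $(z,y)\in G$ with $(su,-sAu)\in G$ gives

$$\langle Az+y,\,z-su\rangle\ge0\quad\text{for all }s>0.$$

Letting $s\to\infty$ yields (5). By Theorem 2.1, the sets $\mathbf S(tu)$ miss a fixed neighborhood of $0$ for small $t>0$. This contradicts (7).

(iv) ⇒ (iii). Fix a small $\sigma>0$. By (iv), (6) and (7), the map

$$z\mapsto T^{-1}(v+e(x,z))$$

sends $B_\sigma$ into itself when $v$ and $x$ are small enough. Kakutani's theorem gives a fixed point, which belongs to $\mathbf P(v,x)$ by (6). Hence $\mathbf P$ is locally nonempty-valued, and Lemma 3.1 applies.

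Finally, $\mathbf P$ is locally upper-Lipschitz by (6). Both properties pass from $\mathbf P$ to $\mathbf N$ by [6, Theorem 3.2]. □

The theorem covers monotone variational inequalities over polyhedra. It also covers the proximal Newton method for the sum of a smooth convex function and a convex piecewise linear-quadratic function.

## 4. SECOND-ORDER CONDITIONS AND THE SQP METHOD

We now drop monotonicity and let $x^*$ be a local solution of (2) for $v^*$. The critical cone and the second-order sufficient condition are

$$K=\{u\in T_C(x^*)\mid\langle\nabla g(x^*)-v^*,u\rangle=0\},$$

$$\langle u,\nabla^2g(x^*)u\rangle>0\quad\text{for all nonzero }u\in K. \tag{8}$$

Absorb $v^*$ into $g$, and normalize so that $x^*=0$ and $g(0)=0$. Near the origin, $C$ coincides with the cone $T=T_C(0)$.

The idea is to look for steps of the special form $z=(1-\tau)x$. Define

$$g_\tau(x)=(1+\tau)g(x)-\tau\langle\nabla g(x),x\rangle,\qquad\text{so that}\qquad\nabla g_\tau(x)=\nabla g(x)-\tau\nabla^2g(x)x.$$

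For $0\le\tau<1$ we have $N_T((1-\tau)x)=N_T(x)$. Hence, for small $x\in T$,

$$(1-\tau)x\in\mathbf P(0,x)\iff0\in\nabla g_\tau(x)+N_T(x). \tag{9}$$

These radial steps are thus the stationary points of a deformation of the original problem. The origin is stationary for every $g_\tau$, and $g_\tau(0)=0$.

The next lemma is an instance of the homotopy invariance of minima, which goes back to Bobylev; see [2, 10]. We include a proof.

**Lemma 4.1** *Suppose that, for some $r>0$ and all $\tau\in[0,\tau_0]$, the origin is the only stationary point of $g_\tau$ on $T$ with $|x|\le r$. Then it is a strict local minimizer of $g_\tau$ on $T$ for all $\tau\in[0,\tau_0]$.*

**Proof.** We may assume $T\ne\{0\}$. Let $I$ be the set of $\tau\in[0,\tau_0]$ for which the origin is a local minimizer. Then $0\in I$. For $\tau\in I$ the minimizer is strict, because it is an isolated stationary point.

The set $I$ is open. Indeed, if $\tau\in I$, then $g_\tau$ is positive on the intersection of $T$ with a small sphere, and so is $g_{\tau'}$ for $\tau'$ near $\tau$. A minimizer of $g_{\tau'}$ over the intersection of $T$ with the corresponding ball lies off the sphere. It is therefore stationary and equals $0$.

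To show that $I$ is closed, we find a neighborhood of minimality that does not depend on $\tau$. Let $1/\alpha$ be a common Lipschitz constant of the gradients $\nabla g_\tau$ on $\{|x|\le r\}$, and put

$$\Psi_\tau(x)=\Pi_T(x-\alpha\nabla g_\tau(x)),$$

where $\Pi_T$ is the Euclidean projection. The fixed points of $\Psi_\tau$ are the stationary points. For $x\in T$ with $|x|\le r/2$,

$$|\Psi_\tau(x)|\le2|x|,\qquad g_\tau(\Psi_\tau(x))\le g_\tau(x)-\frac{|\Psi_\tau(x)-x|^2}{2\alpha}. \tag{10}$$

By compactness, the last fraction is at least some $\gamma>0$ when $r/4\le|x|\le r/2$, uniformly in $\tau$. Choose $\rho<r/4$ such that $g_\tau<\gamma$ on $W=\{x\in T\mid|x|\le\rho\}$ for all $\tau$.

Fix $\tau\in I$. Let $W_0$ consist of the points of $W$ whose orbits under $\Psi_\tau$ remain in $\{|x|<r/4\}$. By (10), every cluster point of such an orbit is a fixed point. So the orbit tends to $0$, and $g_\tau\ge0$ along it.

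Take $\delta<r/8$ so small that

$$\beta=\min\{g_\tau(x)\mid x\in T,\ \delta\le|x|\le2\delta\}>0.$$

By (10), the relatively open set $\{x\in T\mid|x|<\delta,\ g_\tau(x)<\beta\}$ is invariant. Every orbit from $W_0$ enters it, so $W_0$ is open in $W$.

If $x_0\in W\setminus W_0$, let $x_j$ be the first point of its orbit with $|x_j|\ge r/4$. Then $|x_j|<r/2$ and

$$g_\tau(x_{j+1})\le g_\tau(x_0)-\gamma<0.$$

The inequality $g_\tau(x_{j+1})<0$ persists for nearby starting points, so $W\setminus W_0$ is also open in $W$.

Since $W$ is connected and $0\in W_0$, we get $W_0=W$. Thus $g_\tau\ge0$ on $W$ for every $\tau\in I$. It follows that $I$ is closed, and hence $I=[0,\tau_0]$. □

**Theorem 4.1** *Let $x^*$ be a local solution of (2) for $v^*$, let $0<q<1$, and put $p=(2-q)/(1-q)$. At least one of the following holds:*

*(a) There are points $x\in C\setminus\{x^*\}$ arbitrarily close to $x^*$ such that $x^*+\theta(x-x^*)\in\mathbf P(v^*,x)$ for some $\theta\in[q,1]$. In this case $\hat\kappa\ge q$ in every norm.*

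*(b) There is $c>0$ such that, for all $x\in C$ near $x^*$,*

$$g(x)-g(x^*)-\langle v^*,x-x^*\rangle\ge c\|x-x^*\|^p.$$

**Proof.** If $\theta x$ is a step from $x$, a nearest step $z$ satisfies $\|z-x\|\le(1-\theta)\|x\|$, and so $\|z\|\ge\theta\|x\|$. This proves the last assertion of (a).

Suppose that there are no points as in (a). By (9), Lemma 4.1 applies with $\tau_0=1-q$. Hence, for some $\delta>0$, both $g$ and $g_{\tau_0}$ are positive on $(T\cap B_\delta)\setminus\{0\}$. Since $p=1+1/\tau_0$, positivity of $g_{\tau_0}$ gives

$$\langle\nabla g(x),x\rangle\le p\,g(x)\quad\text{on }T\cap B_\delta.$$

For $x\in T$ with $\|x\|=\delta$, the function $t\mapsto t^{-p}g(tx)$ is therefore nonincreasing on $(0,1]$. Thus $g(tx)\ge t^pg(x)$, and (b) follows by compactness. □

**Corollary 4.1** *Let $x^*$ be a local solution of (2) for $v^*$, and let $\hat\kappa<q<1$. Then there is $c$ such that every minimizer $x(v)$ of $g-\langle v,\cdot\rangle$ over the intersection of $C$ with a fixed small ball about $x^*$ satisfies $\|x(v)-x^*\|\le c\|v-v^*\|^{1-q}$.*

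**Proof.** Alternative (b) holds, so $c'\|x(v)\|^p\le g(x(v))\le\langle v,x(v)\rangle$ for some $c'>0$. It remains to note that $p-1=1/(1-q)$. □

**Theorem 4.2** *Let $x^*$ be a local solution of (2) for $v^*$. The following are equivalent:*

*(i) $\hat\kappa<1/2$.*

*(ii) The nearest steps are quadratic.*

*(iii) The second-order sufficient condition (8) holds.*

**Proof.** Under (iii), $\mathbf S$ is locally upper-Lipschitz and $\mathbf P$ is locally nonempty-valued; see [3] or [6, Sections 2 and 3]. Lemma 3.1 gives (ii), and (ii) implies (i).

Assume (i) and take $q\in(\hat\kappa,1/2)$. Theorem 4.1 gives growth of order $p<3$. For nonzero $u\in K$ and small $t>0$,

$$c\,t^p\|u\|^p\le g(tu)=\tfrac12t^2\langle u,\nabla^2g(0)u\rangle+O(t^3).$$

This is impossible unless $\langle u,\nabla^2g(0)u\rangle>0$. □

By [6, Corollary 3.2], these conditions make $\mathbf N$ locally upper-Lipschitz and nonempty-valued.

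We turn to the nonlinear program

$$\min g(z)\quad\text{subject to }\varphi_j(z)\le0,\quad j=1,\dots,l, \tag{11}$$

with $C^3$ data and Lagrangian $\mathcal L(z,y)=g(z)+\langle y,\varphi(z)\rangle$. Its Karush–Kuhn–Tucker (KKT) system is (1) with $v^*=0$ and

$$x=(z,y),\qquad f(x)=(\nabla_z\mathcal L(z,y),\,-\varphi(z)),\qquad F(x)=\{0\}\times N_{\mathbf R^l_+}(y).$$

Newton's method is now the primal-dual SQP method, and we take $D$ to be the whole primal-dual space. The second-order sufficient condition requires $\nabla^2_{zz}\mathcal L(z^*,y^*)$ to be positive on the nonzero critical directions.

We use the following result [3, 7, 12]. Let $(z^*,y^*)$ be a KKT pair with $z^*$ a local solution. Then $\mathbf S$ is locally upper-Lipschitz there if and only if the multiplier is unique and the second-order sufficient condition holds. In that case $\mathbf P(0,\cdot)$ is locally nonempty-valued.

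**Theorem 4.3** *Let $z^*$ be a local solution of (11) with multiplier $y^*$. Assume one of the following:*

*(a) The functions $g$ and $\varphi_j$ are convex.*

*(b) Near $z^*$, the active constraint functions are linear combinations of a subfamily whose gradients at $z^*$ are linearly independent. This includes affine constraints and independent active gradients.*

*(c) At most one active constraint has $y_j^*=0$.*

*Then the following are equivalent:*

*(i) $\hat\kappa<1/2$.*

*(ii) The nearest steps are quadratic.*

*(iii) The multiplier is unique and the second-order sufficient condition holds.*

**Proof.** The quoted result and Lemma 3.1 give (iii) ⇒ (ii) ⇒ (i). Assume (i). The KKT pair is isolated, so the convex set of multipliers is $\{y^*\}$.

In case (a), $f$ is monotone on $\operatorname{dom}F$, and Theorem 3.1 gives (iii).

In case (c), a nontrivial relation $\sum\eta_j\nabla\varphi_j(z^*)=0$ among the active gradients would make one of $y^*\pm\varepsilon\eta$ another multiplier. Hence (c) reduces to (b).

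Assume (b). We omit the inactive constraints: their multipliers will be set to zero, and their linearizations stay inactive near $z^*$. Write $\varphi=M\varphi_B$, where $\varphi_B$ is the independent subfamily. The matrix $M^T$ is onto. Complete $\varphi_B$ by *affine* functions to local coordinates $\xi=\Phi(z)$ with $\Phi(z^*)=0$ and $\xi_B=\varphi_B(z)$. The problem becomes the minimization of $h=g\circ\Phi^{-1}$ over the polyhedral cone $\{M\xi_B\le0\}$.

Put $J=\nabla\Phi(z)$. By the chain rule,

$$\nabla^2_{zz}\mathcal L(z,y)=J^T\nabla^2h(\xi)J\qquad\text{whenever }M^Ty=-\nabla_Bh(\xi). \tag{12}$$

Indeed, under this condition the terms containing $\nabla^2\varphi_B$ cancel, and the other coordinates have zero Hessians. In particular, the second-order sufficient conditions of the two problems are equivalent.

Suppose that they fail, and fix $q\in(0,1/2)$. As in the proof of Theorem 4.2, alternative (b) of Theorem 4.1 is impossible for $h$. So there are arbitrarily small $\xi\ne0$, numbers $\theta=1-\tau\in[q,1]$ and vectors $y^+\ge0$ such that

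$$\nabla h(\xi)-\tau\nabla^2h(\xi)\xi+(M^Ty^+,0)=0,\qquad M\xi_B\le0,\qquad\langle y^+,M\xi_B\rangle=0. \tag{13}$$

Subtracting the optimality condition at the origin gives

$$M^T(y^+-y^*)=-\theta\,(\nabla^2h(0)\xi)_B+O(|\xi|^2).$$

Since the multiplier is unique, Hoffman's error bound for linear systems yields $y^+-y^*=O(|\xi|)$. Since $M^T$ is onto, we can choose

$$y=y^*+\theta^{-1}(y^+-y^*)+O(|\xi|^2)\qquad\text{with}\qquad M^Ty=-\nabla_Bh(\xi).$$

Put $z=\Phi^{-1}(\xi)$ and $z^+=z-\tau J^{-1}\xi$. By (12) and (13),

$$\nabla g(z)+\nabla^2_{zz}\mathcal L(z,y)(z^+-z)+\nabla\varphi(z)^Ty^+=0,$$

$$\varphi(z)+\nabla\varphi(z)(z^+-z)=\theta M\xi_B.$$

Thus $x^+=(z^+,y^+)$ is an exact SQP step from $x=(z,y)$. Moreover, $\|x-x^*\|$ is comparable to $|\xi|$, and

$$x^+-x^*=\theta(x-x^*)+O(\|x-x^*\|^2).$$

Every nearest step from $x$ is therefore at distance at least $(q-o(1))\|x-x^*\|$ from $x^*$. Hence $\hat\kappa\ge q$ for every $q<1/2$, contradicting (i). □

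## 5. AUBIN CONTINUITY

**Definition 5.1** *The map $\mathbf S$ is Aubin continuous at $(v^*,x^*)$ if there is $c$ such that $\operatorname{dist}(x,\mathbf S(v'))\le c\|v-v'\|$ for all $v,v'$ near $v^*$ and all $x\in\mathbf S(v)$ near $x^*$.*

Solutions need not be isolated here. By [6, Theorem 4.1], Aubin continuity still provides steps satisfying (4) from every nearby point. The following converse applies in particular to systems of equations, inequalities and conic constraints. It does not require polyhedrality.

**Theorem 5.1** *Let $F$ have closed convex graph. The following are equivalent:*

*(i) $\mathbf S$ is locally nonempty-valued at $(v^*,x^*)$ and $\kappa<1/2$.*

*(ii) $\mathbf S$ is Aubin continuous at $(v^*,x^*)$.*

**Proof.** Aubin continuity implies local nonemptiness, and the result just quoted gives $\kappa=0$.

Assume (i). The range of $A+F$ is convex and contains $0$. If $0$ were not an interior point, a supporting hyperplane would give $u\ne0$ satisfying (5). By Theorem 2.1, the sets $\mathbf S(tu)$ would miss a fixed neighborhood of $0$ for small $t>0$, contradicting (i).

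So $0$ is an interior point. By the Robinson–Ursescu theorem [20, Theorem 9.48], $\mathbf L$ is Aubin continuous. This property is invariant under linearization [6, Corollary 4.1], which gives (ii). □

For a system of equations and inequalities, (ii) is the Mangasarian–Fromovitz condition.

## 6. LIPSCHITZIAN LOCALIZATION

**Definition 6.1** *The map $\mathbf S$ has a Lipschitzian localization at $(v^*,x^*)$ if, near this pair, its graph is the graph of a Lipschitz function defined on a neighborhood of $v^*$.*

In this section $F=\{0\}$, $x^*=0$ and $v^*=0$. We can now follow the Newton direction backwards, which gives an explicit estimate for every $q<1$.

**Theorem 6.1** *Let $0$ be the only zero of $f$ in $B_r$, and let $0\le q<1$. Suppose that for every nonzero $x\in B_r$ there is $z$ with*

$$\|z\|\le q\|x\|,\qquad\langle f(x),\,f(x)+\nabla f(x)(z-x)\rangle\ge0. \tag{14}$$

*Then, with $\mu=\min_{\|x\|=r}|f(x)|$,*

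$$|f(x)|\ge\mu\,(\|x\|/r)^{1/(1-q)}\quad\text{for all }x\in B_r. \tag{15}$$

*If $q<1/2$, then $\nabla f(0)$ is injective.*

**Proof.** Fix $p>1/(1-q)$ and a nonzero $x_0\in B_r$, and put $\rho(x)=|f(x)|/\|x\|^p$. Among the points with $\|x_0\|\le\|x\|\le r$ and $\rho(x)\le\rho(x_0)$, choose one of largest norm.

Suppose that $\|x\|<r$. For $x_t=x+t(x-z)$ with small $t>0$, condition (14) gives

$$\|x_t\|\ge(1+(1-q)t)\|x\|,\qquad|f(x_t)|\le(1+t)|f(x)|+o(t).$$

So $x_t$ has larger norm and smaller $\rho$, a contradiction. Hence $\|x\|=r$ and $\rho(x_0)\ge\mu/r^p$. Letting $p\downarrow1/(1-q)$ proves (15).

If $q<1/2$, the exponent in (15) is less than $2$. This excludes a nonzero $u\in\ker A$, for which $f(tu)=O(t^2)$. □

The second inequality in (14) holds for Newton steps. It also holds for Gauss–Newton and Levenberg–Marquardt steps with any step size in $[0,1]$, since their linearized residual is a positive semidefinite matrix applied to $f(x)$. None of these methods can contract uniformly by a factor below $1/2$ near an isolated root where the derivative has a kernel.

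**Corollary 6.1** *Let $m=n$. The following are equivalent:*

*(i) The root is isolated and $\kappa<1/2$.*

*(ii) $\hat\kappa<1/2$.*

*(iii) $\nabla f(0)$ is nonsingular.*

*(iv) $\mathbf S$ has a Lipschitzian localization at $(0,0)$.*

**Proof.** Theorem 6.1 gives (i) ⇒ (iii). The classical convergence theorem gives (iii) ⇒ (ii), and (ii) ⇒ (i) is immediate. The equivalence of (iii) and (iv) is the inverse function theorem and its elementary converse. □

In one variable, Newton's method converges to a root of multiplicity $k$ with ratio $1-1/k$. For holomorphic systems we can say exactly when this behavior survives. The proof uses Cartan's averaging argument, and the conclusion is in the spirit of Saito's characterization of quasihomogeneous singularities [21].

**Theorem 6.2** *Let $f$ be a holomorphic map from a neighborhood of $0\in\mathbf C^n$ to $\mathbf C^n$, with an isolated zero at $0$. Put $\mathcal N(x)=x-\nabla f(x)^{-1}f(x)$ wherever the inverse exists. The following are equivalent:*

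*(i) $\mathcal N$ is bounded near $0$.*

*(ii) There are positive integers $k_1,\dots,k_n$ and holomorphic coordinates $\xi$ centered at $0$ in which every monomial $\xi^a$ of every component of $f$ satisfies $\sum_ja_j/k_j=1$.*

*Under these conditions, put $k=\max_jk_j$. Then $\mathcal N$ extends holomorphically, $\nabla\mathcal N(0)$ is diagonalizable with eigenvalues $1-1/k_j$, and the iterates $x_i$ converge to $0$ from every nearby point. If $k\ge2$, then*

$$\|x_{i+1}\|/\|x_i\|\to1-1/k$$

*for all nearby starting points outside a proper analytic subset. The largest $\alpha$ for which $\|x\|=O(|f(x)|^\alpha)$ is $1/k$.*

**Proof.** Since the zero is isolated, there is a neighborhood $U$ that $f$ maps properly onto a Euclidean ball about $0$, with no other zero. The fibers have at most $d$ points for some $d$, and $\det\nabla f$ does not vanish identically.

Assume (i), and take $U$ small. By Riemann's extension theorem, $X=(\nabla f)^{-1}f$ extends to a holomorphic vector field on $U$ with $\nabla f\cdot X=f$. The real-time flow $\phi_s$ of $\mathrm iX$ satisfies

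$$f\circ\phi_s=e^{\mathrm is}f.$$

By properness the flow is complete on $U$, and it fixes $0$. The map $\phi_{2\pi}$ permutes each fiber of $f$, so the flow has period $\omega=2\pi\,d!$.

Let $W=\nabla X(0)$. Then $e^{\mathrm isW}$ is periodic, so $W$ is diagonalizable with real eigenvalues $w_j$. The holomorphic map

$$\Phi(x)=\frac1\omega\int_0^\omega e^{-\mathrm isW}\phi_s(x)\,ds$$

satisfies $\nabla\Phi(0)=I$ and $\Phi\circ\phi_s=e^{\mathrm isW}\Phi$. After a further linear change of coordinates we therefore have $X=\sum_jw_j\xi_j\,\partial/\partial\xi_j$.

The identity $\nabla f\cdot X=f$ now says that every monomial of $f$ satisfies $\sum_ja_jw_j=1$. Since $f$ does not vanish identically on the $j$th axis, some component contains a pure power $\xi_j^{k_j}$. Thus $w_j=1/k_j$, which proves (ii).

Conversely, assume (ii). The field $X=\sum_jk_j^{-1}\xi_j\,\partial/\partial\xi_j$ satisfies $\nabla f\cdot X=f$, and this identity does not depend on the coordinates. Hence $\mathcal N(x)=x-X(x)$ is holomorphic, with the stated derivative at $0$. Its spectral radius is $\lambda=1-1/k<1$, so the iterates converge locally.

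Let $k\ge2$, and choose a norm in which $H=\nabla\mathcal N(0)$ has norm $\lambda$. From $x_{i+1}=Hx_i+O(\|x_i\|^2)$ we get $\|x_i\|\le2\lambda^i\|x_0\|$ for small $x_0$, and then

$$\lambda^{-i-1}x_{i+1}=(H/\lambda)\,\lambda^{-i}x_i+O(\lambda^i\|x_0\|^2).$$

The errors are summable, and $(H/\lambda)^i$ tends to a nonzero projection $\Pi$. So $\lambda^{-i}x_i$ converges uniformly to a holomorphic function of the form $\Pi x_0+O(\|x_0\|^2)$. Wherever this function is nonzero, the ratio of successive errors tends to $\lambda$ in every norm.

Finally, $|f|$ and $\sum_j|\xi_j|^{k_j}$ have the same weighted homogeneity and vanish only at $0$. They are therefore comparable, which gives the last assertion. □

At an isolated holomorphic root that is not of the form (ii), there are thus starting points arbitrarily close to the root whose first Newton step is arbitrarily long.

## 7. EXAMPLES

In these examples $x^*=0$, $v^*=0$, and the norm is Euclidean.

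**Example 7.1** (*The constants are sharp.*) For the equation $x^k=v$, the Newton step is $(1-1/k)x$ and the Hölder exponent is $1/k$. This matches (15), and $k=2$ gives $\kappa=\hat\kappa=1/2$.

For $g(x)=x^3/3$ on $C=D=\mathbf R_+$, we have $\kappa=\hat\kappa=1/2$. The problem is monotone, but (8) and upper-Lipschitz continuity fail.

For $f(x)=-x^2$ and $F=\mathbf R_+$, the map $\mathbf S$ is locally nonempty-valued and $\kappa=1/2$, but Aubin continuity fails.

**Example 7.2** (*Theorem 3.1 needs both polyhedrality and monotonicity.*) For $f=0$ and $F(x)=\{x^3\}$, one step gives the solution, yet $\mathbf S$ is not locally upper-Lipschitz.

Next take $F=N_{\mathbf R^2_+}$ and $f(x)=(x_2-x_1^3,\,-x_2-x_1^2)$. The origin is the only solution. The point $(t,0)$ solves the problem for $v=f(t,0)=O(t^2)$, so $\mathbf S$ is not locally upper-Lipschitz. A Newton step is a point $z\ge0$ orthogonal to the vector $w\ge0$ given by

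$$w_1=z_2+2x_1^3-3x_1^2z_1,\qquad w_2=-z_2+x_1^2-2x_1z_1.$$

For small $x$ there are three cases.

- If $x_1>0$, then $w_2\ge0$ gives $z_1\le x_1/2$. Hence $w_1>0$, and the steps are $(0,0)$ and $(0,x_1^2)$.
- If $x_1<0$, then $w_1\ge0$ forces $z_2>0$. Hence $w_2=0$ and $w_1>0$, and the step is $(0,x_1^2)$.
- If $x_1=0$, the nearest step is $0$.

The nearest steps are therefore quadratic.

**Example 7.3** (*In Theorem 4.2, $\kappa$ cannot replace $\hat\kappa$.*) On $C=\mathbf R^2_+$ let

$$g(x)=x_1x_2+\tfrac12x_2^2+\tfrac13s^3,\qquad s=x_1+2x_2.$$

The origin is the unique minimizer and the only stationary point, and (8) fails for $u=(1,0)$. For small $x$, the gradient of the quadratic model at $z=(0,\,2s^2/(1+8s))$ equals $(s^2/(1+8s),\,0)$. Thus $z$ is a Newton step, and $\kappa=0$.

**Example 7.4** (*Distance to $x^*$ cannot be replaced by distance to the solution set.*) For $f(x)=(x_1x_2,\,x_1^2x_2)$ and $F=\{0\}$, the solutions form the two axes. From any other point, the unique Newton step is the solution $(x_1,0)$. Nevertheless, $(t,t)$ has distance $|t|$ from the solution set and residual $O(t^2)$.

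**Example 7.5** (*Fast convergence of almost all sequences does not suffice.*) Consider the following system, of the type studied in [9]:

$$y-x^2=0,\qquad7x^3-8xy=0.$$

Its only root is the origin, which is singular. In the variables $x$ and $\zeta=4(1-y/x^2)$, Newton's method reads

$$x_+=\frac{2\zeta-2}{2\zeta-3}\,x,\qquad\zeta_+=\frac1{(\zeta-1)^2},\qquad y_+=2xx_+-x^2.$$

Both critical points of the rational map $\zeta\mapsto\zeta_+$ lie on the superattracting cycle $1\mapsto\infty\mapsto0\mapsto1$. Hence the map is expanding on its Julia set, and every other orbit tends to this cycle [16, Theorem 19.1]. The real points of the Julia set form a proper compact invariant expanding subset of the circle $\mathbf R\cup\{\infty\}$. Such a set has measure zero [15, Theorem III.2.6]. Only countably many values of $\zeta$ lead to a singular Jacobian.

Starting from $\zeta=1+\delta$, three steps give $\zeta=1+2\delta^4+O(\delta^6)$. They multiply $x$ successively by approximately $-2\delta$, $1$ and $2/3$. Consequently, from almost every starting point in $\mathbf R^2$, the errors decay doubly exponentially, although $\mathbf S$ is not locally upper-Lipschitz.
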